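\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Making a Single Echo State Network Universal Through State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Echo state networks (ESNs) are universal as a class, but any one of them offers its readout only finitely many features. State feedback through the input channel turns one ESN into a family of ESNs without touching its interior. We ask whether there is any task to which this whole family is blind, and we prove that on finite time horizons there is none. Take any sigmoid or $\tanh$ ESN, even a single neuron, and choose a node that receives the input and does not start at zero. Feed that node back through a constant scalar gain, repeat the run for several gains, and combine the recordings linearly. The result approximates every continuous causal input/output map, uniformly over bounded inputs. The gains may come from any bounded infinite set fixed in advance, so they can be small enough to keep a contracting ESN contracting. No input scaling, bias, mask or nonlinear readout is used, and the reservoir matrix is arbitrary. With periodic restarts, every fading memory filter is approximated uniformly for all time. The proof continues the response to complex parameters and isolates the poles of its last time step.
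\end{abstract}

\maketitle

\section{Introduction}

A reservoir computer processes a signal $\{u_k\}$ with a dynamical system that is never trained,
\begin{align}
x_k&=f(x_{k-1},u_k),\\
\hat y_k&=W^\top x_k+C,
\end{align}
so that learning reduces to a linear regression for $W$ and $C$. This is especially useful when $f$ is a piece of hardware whose interior is hard to alter \cite{Tanaka19}. The standard model is the echo state network (ESN), in which $f(x,u)=g(Ax+Bu)$ for a fixed matrix $A$, a fixed vector $B$ and a sigmoidal function $g$ \cite{JH04}.

The price of this simplicity is that a given ESN suits only some tasks. Ehlers, Nurdin and Soh \cite{ENS} proposed to widen its range from the outside, by replacing the input with $u_k+V^\top x_{k-1}$. They showed that for almost every reservoir and training set some $V$ lowers the training cost, and they left universality aside. Their scheme raises a question about the family of closed loops as a whole. \emph{Can a target be uncorrelated with the states of a given ESN for every feedback gain?} By duality, this asks what can be computed by running one device at several gains and pooling the runs in one regression. A severe restriction might be expected, since the family has at most $n$ parameters while the target depends on arbitrarily many past inputs.

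Earlier universality theorems use much more freedom. In \cite{GO18,GO21}, the size and the internal weights of the ESN are chosen for the target. The random ESNs of \cite{GGO23,LY22} do not depend on the target, but they grow with the accuracy and have a purpose-built recurrent structure. Simple cycle reservoirs \cite{LFT24} also grow, and they need a nonlinear readout. In \cite{Williams24}, trajectories are approximated on finite horizons by training a separate bias for each node of a sufficiently wide random network. The network in \cite{AHB26} is independent of the accuracy but depends on the target. Closest in spirit is the theorem of Maass, Joshi and Sontag \cite{MJS07}, by which certain fixed continuous-time systems of dimension $n$ emulate all $n$th-order equations. There the feedback and the readout are arbitrary nonlinear functions. Pooling reservoirs in a common readout is known as spatial multiplexing \cite{Nakajima19}, and it has been implemented by sending one input repeatedly through one device with different settings \cite{Paparelle25}. We know of no universality theorem for that procedure with a prescribed ESN.

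In this work the reservoir is prescribed and may have any size, the feedback and the readout are linear, and the runs differ in one real number. We prove that this suffices for universality on every finite horizon. The argument begins with the duality method of Cybenko \cite{Cybenko89} and with analytic continuation in the weights, as used for feedforward networks in \cite{Hornik93}. The study of nested sigmoids through their complex poles is due to Fefferman \cite{Fefferman94}; see also \cite{VB21,GT26}. Those works continue in the input variable and exclude linear relations among finitely many functions. We continue in the feedback parameters and must exclude relations given by arbitrary measures, for which the poles spread over regions that may overlap. The main step is to find a regime in which some of these regions separate.

Section \ref{sec:theory} describes the model. Section \ref{sec:proof} states and proves the main theorem and extends it to the infinite time axis. Section \ref{sec:train} gives its consequences for training, Section \ref{sec:limits} examines its hypotheses, and Section \ref{sec:end} concludes.

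We write $x_{k,i}$ for the $i$th component of $x_k$, $e_1$ for the first coordinate vector, $\|\cdot\|$ for the Euclidean and spectral norms, and $\ii$ for the imaginary unit. Scalar functions act on vectors componentwise, and $\sigma(z)=(1+e^{-z})^{-1}$. Measures are finite signed Borel measures of compact support. We use freely that integrating a jointly analytic function against such a measure gives an analytic function of the remaining variables.

\section{Theory of Reservoir Computing with a Feedback Sweep}
\label{sec:theory}

\subsection{Echo State Networks with State Feedback}

Let $g$ be $\sigma$ or $\tanh$, and let $A\in\R^{n\times n}$ and $B\in\R^n$. The ESN with feedback of \cite{ENS} is
\begin{equation}
\label{eq:esn}
x_k=g\big(Ax_{k-1}+B(u_k+V^\top x_{k-1})\big),\qquad k\ge1,
\end{equation}
where we label the inputs so that $u_k$ is the last one seen by $x_k$. The inputs lie in a compact set $U\subset\R$, and the initial state $x_0$ is a fixed point of the open cube $g(\R)^n$, in the sense that it is the same in every run.

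The update is a contraction, so that the ESN is convergent, if $\|A+BV^\top\|<a$, where $a=4$ for $\sigma$ and $a=1$ for $\tanh$. If $\|A\|<a$, this holds whenever $\|B\|\,\|V\|<a-\|A\|$.

\subsection{Sweeping the Feedback Gain}

We measure only one node, labelled $1$, and take $V=ve_1$ with $v\in\R$. Write $x_k(v;u)$ for the resulting state. A \emph{sweep} consists of runs with gains $v_1,\dots,v_m$, all driven by the same input. Its output is
\begin{equation}
\label{eq:sweep}
\hat y_k=\sum_{j=1}^m W_j\,x_{k,1}(v_j;u).
\end{equation}
The weights do not depend on $k$, and no output bias is needed. The runs do not interact, so they may be made one after another on one device or simultaneously on identical copies.

\section{Universality of a Fixed ESN with Feedback}
\label{sec:proof}

Our central result concerns an individual ESN.

\begin{theorem}[Universality of a feedback sweep for a given ESN]
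\label{thm:main}
Let $A$, $B$ and $x_0\in g(\R)^n$ satisfy $B_1x_{0,1}\neq0$, and let $\mathcal V\subset\R$ be any bounded infinite set. For every $N\ge1$, all continuous functions $H_k:U^k\to\R$, $1\le k\le N$, and every $\eta>0$, there are gains $v_1,\dots,v_m\in\mathcal V$ and weights $W_1,\dots,W_m$ such that
\begin{equation}
\big|\hat y_k-H_k(u_1,\dots,u_k)\big|<\eta\qquad\text{for all }u\in U^N\text{ and }1\le k\le N.
\end{equation}
In particular, if $\|A\|<a$, then all of the runs can be taken to be convergent.
\end{theorem}

The hypothesis cannot be weakened, since $x_{1,1}$ does not depend on $v$ when $B_1x_{0,1}=0$. For the sigmoid, $x_{0,1}\ne0$ is automatic, so the theorem covers every ESN with $B\neq0$ after a relabelling of the nodes. For one neuron with $A=0$, $B=1$ and $x_0=1/2$, it shows that the single sequence of functions
\begin{equation}
\sigma\Big(u_N+\tfrac1j\,\sigma\big(u_{N-1}+\cdots+\tfrac1j\,\sigma(u_1+\tfrac1{2j})\cdots\big)\Big),\qquad j=1,2,\dots,
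\end{equation}
has dense linear span in $C([-1,1]^N)$.

\subsection{Preliminary Reductions and Definitions}

By the Hahn--Banach and Riesz theorems, it suffices to prove that measures $\mu_k$ on $U^k$ satisfying
\begin{equation}
\label{eq:annihilate}
\sum_{k=1}^N\int x_{k,1}(v;u)\,d\mu_k(u)=0
\end{equation}
for all $v\in\mathcal V$ must all vanish. The left side is real analytic on $\R$, and $\mathcal V$ has an accumulation point. Hence Eq.~\eqref{eq:annihilate} holds for every real $v$. The proof may therefore use large gains even though the sweep does not.

We next put both activations in one normal form. Eq.~\eqref{eq:esn} is unchanged under $(B,u,v)\mapsto(-B,-u,-v)$, so we may assume $B_1>0$. For $\tanh$ it is also unchanged under $(x,u)\mapsto(-x,-u)$, so in both cases we may assume $0<x_{0,1}<1$.

For the sigmoid, set $\kappa=1$, and let $p_{k,i}=1-x_{k,i}$ if $B_i>0$ and $p_{k,i}=x_{k,i}$ otherwise. For $\tanh$, set $\kappa=2$, and let $p_{k,i}=(1-x_{k,i})/2$ if $B_i>0$ and $p_{k,i}=(1+x_{k,i})/2$ otherwise. Put $b_i=|B_i|/B_1$. The identities $1-\sigma(z)=\sigma(-z)$ and $(1\pm\tanh z)/2=\sigma(\pm2z)$ give
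\[
p_k=\sigma\big(c+Mp_{k-1}-\kappa B_1b\,(u_k+vx_{k-1,1})\big),\qquad x_{k,1}=1-\kappa p_{k,1},
\]
for a real vector $c$ and a real matrix $M$ that do not depend on $v$. We rename $-\kappa B_1u_k$ as $u_k$, and transport $U$ and the measures accordingly. The system becomes
\begin{equation}
\label{eq:normal}
\begin{gathered}
p_k=\sigma(z_k),\qquad z_k=c+Mp_{k-1}+b\,s_k,\\
s_1=u_1+\tau,\qquad s_k=u_k+\gamma\tau+\alpha p_{k-1,1}\quad(k\ge2),
\end{gathered}
\end{equation}
with $\gamma=1/x_{0,1}>1$, $\tau=-\kappa B_1x_{0,1}v$ and $\alpha=-\kappa\gamma\tau$. Note that $b_1=1$ and $b_i\ge0$. Let $I=\{i:b_i>0\}$ and $b_*=\min_{i\in I}b_i$.

From now on we regard $\alpha$ and $\tau$ in Eq.~\eqref{eq:normal} as independent parameters, and define
\begin{equation}
F(\alpha,\tau)=\sum_{k=1}^N\int p_{k,1}\,d\mu_k .
\end{equation}
This function is real analytic on $\R^2$. Eq.~\eqref{eq:annihilate} implies that it is constant on the line $\alpha=-\kappa\gamma\tau$.

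Finally, we will need a tower of exponentials. For $T\ge2$ and $\theta\in\R^T$, let
\begin{equation}
\Lambda_1(\theta)=\theta_1,\qquad \Lambda_k(\theta)=\theta_k+e^{\Lambda_{k-1}(\theta)},\qquad \ell=(1,\gamma,\dots,\gamma)\in\R^T.
\end{equation}
The map $w\mapsto\Lambda_T(\theta+w\ell)$ has derivative at least $1$ on $\R$. It therefore has a unique real zero $\Phi(\theta)$, which is real analytic in $\theta$ and satisfies
\begin{equation}
\label{eq:Phi}
\Phi(\theta+\beta\ell)=\Phi(\theta)-\beta,\qquad \Phi(\theta)\ge0\iff\Lambda_T(\theta)\le0 .
\end{equation}
Also, $\Phi(\theta)\to+\infty$ as $\theta_T\to-\infty$, uniformly when the other coordinates are bounded.

\subsection{Lemmas for Proving that the Annihilating Measures Vanish}

Lemma \ref{lem:two} extends the vanishing of $F$ from a line to the plane. Lemma \ref{lem:poles} uses the second parameter to separate the poles of the last time step. Lemma \ref{lem:residue} turns their residues into an identity involving only $\Phi$, and Lemma \ref{lem:tower} shows that no nonzero measure satisfies this identity.

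\begin{lemma}[One gain acts as two independent parameters]
\label{lem:two}
If $F$ is constant on the line $\alpha=-\kappa\gamma\tau$, then $F=0$ on $\R^2$.
\end{lemma}

\begin{proof}
Let $X$ be the vector with entries $e^{b_i\tau}$ and $e^{\gamma b_i\tau}$ for $i\in I$, together with $\alpha e^\tau$ and $\alpha e^{\gamma\tau}$. For $i\in I$ we have $p_{k,i}=\xi E/(1+\xi E)$, where $\xi=e^{b_i\tau}$ if $k=1$ and $\xi=e^{\gamma b_i\tau}$ if $k\ge2$. Here $E$ is the exponential of a real affine function of $u_k$, $p_{k-1}$ and, if $k\geq2$, $\alpha p_{k-1,1}$. For $i\notin I$ we have $p_{k,i}=\sigma((c+Mp_{k-1})_i)$.

By induction, $p_k$ and $\alpha p_{k,1}$ are given for $1\le k\le N$ by holomorphic functions of $X$, on a neighborhood of $0$ that does not depend on $u\in U^N$. At $X=0$ they are real, and $p_{k,1}$ vanishes. So for small $X$, $F$ is an absolutely convergent power series in $X$ without constant term.

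A monomial of degree $D$ in $X$ has the form $\alpha^le^{\lambda\tau}$ with $\lambda\ge b_*D$. Collecting terms gives
\[
F(\alpha,\tau)=\sum_{\lambda>0}f_\lambda(\alpha)\,e^{\lambda\tau},
\]
where each $f_\lambda$ is a polynomial and only finitely many $\lambda$ lie below any given bound.

Let $\tau\to-\infty$ along the line. Then $\|X\|=O(e^{b_*\tau/2})$, so the constant value of $F$ is $0$. Suppose that some $f_\lambda$ is nonzero, and take the least such $\lambda$. Truncating the power series at a degree greater than $2\lambda/b_*$ gives
\[
0=e^{-\lambda\tau}F(-\kappa\gamma\tau,\tau)=f_\lambda(-\kappa\gamma\tau)+o(1),
\]
which is impossible for a nonzero polynomial. Hence $F$ vanishes on the nonempty open set where $X$ is small, and by analyticity it vanishes everywhere.
\end{proof}

We now choose the regime in which the poles separate. Fix $T\ge2$. For small $\epsilon>0$, put
\begin{equation}
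\label{eq:regime}
\rho=\frac{\gamma}{\gamma-1},\qquad R=\frac{\rho-1}{\epsilon},\qquad \alpha=\frac{e^R}{\epsilon},\qquad \tau=w-R,
\end{equation}
where $w$ is a bounded complex variable. Since $(\gamma-1)R=1/\epsilon$, the shifted signals $\chi_k=s_k+R$ satisfy
\begin{equation}
\label{eq:chi}
\chi_1=u_1+w,\qquad \chi_{k+1}=u_{k+1}+\gamma w+\frac{e^Rp_{k,1}-1}{\epsilon}.
\end{equation}

We express the states through $\chi=(\chi_1,\dots,\chi_{T-1})$ and auxiliary variables $q=(q_i)_{i\in I}$. Starting from $P_0=p_0$, define for $1\le k\le T-1$
\[
Z_k=c+MP_{k-1}+b\chi_k,\qquad
P_{k,i}=\begin{cases}\dfrac{q_ie^{Z_{k,i}}}{1+q_ie^{Z_{k,i}}},&i\in I,\\[2mm] \sigma(Z_{k,i}),&i\notin I,\end{cases}
\qquad E_k=\frac{e^{Z_{k,1}}}{1+q_1e^{Z_{k,1}}},
\]
and let $D_k=(c+MP_{k-1})_1$ for $1\le k\le T$. For $\chi$ in any bounded set and $q$ sufficiently small, these are holomorphic functions of $(\chi,q)$. At the point $q(\epsilon)=(e^{-b_iR})_{i\in I}$ we have $P_k=p_k$ and $E_k=e^Rp_{k,1}$. At $q=0$ the $P_k$ are real and independent of $\chi$, so $D_k$ is a real constant $d_k$ and $E_k=e^{d_k+\chi_k}$.

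Consider the following equations for $\chi$, in which $w$ stands for $\chi_1-u_1$:
\begin{equation}
\label{eq:system}
\begin{aligned}
E_k&=1+\epsilon(\chi_{k+1}-u_{k+1}-\gamma w),\qquad 1\le k\le T-2,\\
E_{T-1}&=\rho+t-\epsilon(D_T+u_T+\gamma w).
\end{aligned}
\end{equation}
Since $z_{T,1}=D_T+\chi_T-R$, at $q=q(\epsilon)$ they say exactly that $\chi$ is the trajectory \eqref{eq:chi} generated by $w$ and that $z_{T,1}=t/\epsilon$.

At $(\epsilon,t,q)=0$, the system has the solution $\chi^*$ with $\chi^*_k=-d_k$ for $k\le T-2$ and $\chi^*_{T-1}=\log\rho-d_{T-1}$. Its Jacobian in $\chi$ there is $\operatorname{diag}(1,\dots,1,\rho)$. The input enters only through $\epsilon u$, so the implicit function theorem applies uniformly in $u\in U^T$. For $(\epsilon,t,q)$ in a fixed complex polydisc about $0$, it gives a unique solution in a fixed neighborhood of $\chi^*$. We denote the corresponding value of $w$ by
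\[
\Psi(\epsilon,t,q;u).
\]
This function is holomorphic in $(\epsilon,t,q)$, jointly continuous, and real for real arguments.

\begin{lemma}[Separation of the poles of the last time step]
\label{lem:poles}
Fix an integer $J\ge1$. Let $h=\pi\epsilon^{T-1}/\rho$ and $L=2+\max_{u_1\in U}|\chi_1^*-u_1|$, and define
\begin{align*}
\Omega&=\{w:|\Re w|<L,\ |\Im w|<2Jh\},\\
Q_j&=\{w:|\Re w|\le L-1,\ |\Im w-(2j+1)h|\le h/2\}.
\end{align*}
For all sufficiently small $\epsilon>0$ and all $u\in U^T$, the states $p_1,\dots,p_{T-1}$ are holomorphic in $w\in\Omega$. The function $p_{T,1}$ is meromorphic there, and its poles are exactly
\[
w_j=\Psi(\epsilon,t_j,q(\epsilon);u),\qquad t_j=(2j+1)\pi\ii\epsilon,\qquad -J\le j<J.
\]
The pole $w_j$ lies in $Q_j$, is simple, and has residue $\epsilon\,\partial_t\Psi(\epsilon,t_j,q(\epsilon);u)$.
\end{lemma}

\begin{proof}
All estimates are for $\epsilon\to0$ and are uniform in $u\in U^T$ and $w\in\Omega$. For $|\Im z|\le\pi/2$ we have $|\sigma(\pm z)|\le1$. Since $(\log\sigma)'(z)=\sigma(-z)$, it follows that
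\begin{equation}
\label{eq:arg}
|\sigma(z)|\le1,\qquad |\arg\sigma(z)|\le|\Im z|\qquad\text{for }|\Im z|\le\pi/2 .
\end{equation}

\emph{Step 1: There are no earlier poles.} At a given $w$, call time $k$ \emph{nearly real} if $\Im z_l=O(\epsilon^{T-l})$ for all $l\le k$, and \emph{saturated} if $\Re s_k\ge R$. We claim that for $1\le k\le T$ the state $p_{k-1}$ is defined, that $p_{k-1}=O(1)$ and $\Im p_{k-1}=o(1)$, and that time $k$ is nearly real or saturated. The implied constants are fixed successively in the induction. The claim holds for $k=1$ because $\Im z_1=b\,\Im w$.

Assume it for some $k\le T-1$. If time $k$ is nearly real, Eq.~\eqref{eq:arg} applies to every component of $z_k$. If time $k$ is saturated, then $p_{k,i}=1+o(1)$ for $i\in I$, while for $i\notin I$ we have $\Im z_{k,i}=o(1)$ and Eq.~\eqref{eq:arg} applies. In both cases $p_k$ is defined and bounded, and its components have argument $o(1)$.

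Recall that $s_{k+1}=u_{k+1}+\gamma w-\gamma R+\alpha p_{k,1}$. If $|\alpha p_{k,1}|\ge4\gamma R$, then
\[
\Re s_{k+1}\ge3\gamma R-\gamma R-O(1)\ge R,
\]
so time $k+1$ is saturated. Otherwise time $k$ is not saturated, because $\alpha/R\to\infty$. It is then nearly real, and Eq.~\eqref{eq:arg} gives $\Im p_k=O(\epsilon^{T-k})$ and
\[
|\Im(\alpha p_{k,1})|\le4\gamma R\,|\Im z_{k,1}|=O(\epsilon^{T-k-1}).
\]
So time $k+1$ is nearly real. This proves the claim, and shows that $p_1,\dots,p_{T-1}$ and $z_T$ are holomorphic on $\Omega$.

\emph{Step 2: Every pole is given by $\Psi$.} Suppose that $z_{T,1}=(2j+1)\pi\ii$ at some $w\in\Omega$, for an integer $j$. Time $T$ cannot be saturated, so it is nearly real and $j=O(1)$. Hence $\chi_T=R+O(1)$, and Eq.~\eqref{eq:chi} gives $e^Rp_{T-1,1}=\rho+O(\epsilon)$. For $k\le T-1$ we have
\[
e^{z_{k,1}+R}=\frac{e^Rp_{k,1}}{1-p_{k,1}},\qquad \Im z_{k,1}=o(1),\qquad \chi_k=z_{k,1}+R-(c+Mp_{k-1})_1 .
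\]
Therefore $z_{T-1,1}+R=\log\rho+O(\epsilon)$ and $\chi_{T-1}=O(1)$. Working backwards through $k=T-2,\dots,1$, the same relations give in turn $e^Rp_{k,1}=1+O(\epsilon)$, $z_{k,1}+R=O(\epsilon)$ and $\chi_k=O(1)$.

Now $\chi$ is bounded and $q(\epsilon)\to0$, so $(c+Mp_{k-1})_1=d_k+o(1)$. Thus $\chi=\chi^*+o(1)$. It solves Eq.~\eqref{eq:system} with $t=t_j=O(\epsilon)$, and local uniqueness gives $w=w_j$.

\emph{Step 3: Locations and residues.} At $q=0$, Eq.~\eqref{eq:system} says that $\epsilon(d_T+\chi_T)=\rho-1+t$ along the recursion
\begin{equation}
\label{eq:limit}
\chi_1=u_1+w,\qquad \chi_{k+1}=u_{k+1}+\gamma w+\frac{e^{d_k+\chi_k}-1}{\epsilon}.
\end{equation}
Here $\partial_w\chi_{k+1}=\gamma+\epsilon^{-1}e^{d_k+\chi_k}\,\partial_w\chi_k$. For $t=O(\epsilon)$ the solution is $\chi^*+O(\epsilon)$, so $\partial_w\chi_T=\rho\,\epsilon^{1-T}(1+O(\epsilon))$. Consequently
\[
\partial_t\Psi(\epsilon,t,0;u)=\rho^{-1}\epsilon^{T-2}(1+O(\epsilon)).
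\]
We integrate this from $0$ to $t_j$ and use that $\Psi(\epsilon,0,0;u)$ is real. Replacing $q=0$ by $q(\epsilon)$ changes $\Psi$ by $O(e^{-b_*R})=o(h)$. For $j$ in any bounded range, we obtain
\[
\Im w_j=(2j+1)h+o(h),\qquad \Re w_j=\chi_1^*-u_1+o(1).
\]
So $w_j\in\Omega$ exactly when $-J\le j<J$, and in that case $w_j\in Q_j$.

Finally, $z_{T,1}=t/\epsilon$ at $w=\Psi(\epsilon,t,q(\epsilon);u)$ for all $t$ near $t_j$. Differentiating gives $\partial_wz_{T,1}\cdot\partial_t\Psi=1/\epsilon$. The poles of $\sigma$ are simple with residue $1$, so $w_j$ is a simple pole with the stated residue.
\end{proof}

The boxes $Q_j$ do not depend on $u$. This lets us take residues after integrating against a measure.

\begin{lemma}[Reduction to the tower of exponentials]
\label{lem:residue}
Suppose that $F=0$ on $\R^2$ and that $\mu_k=0$ for $k>T$, where $2\le T\le N$. Then
\begin{equation}
\label{eq:tower}
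\int e^{-\omega\Phi(u+\theta)}\,d\mu_T(u)=0\qquad\text{for all }\omega>0
\end{equation}
holds for every $\theta$ on some line parallel to the last coordinate axis of $\R^T$.
\end{lemma}

\begin{proof}
Fix $\omega>0$ and define the holomorphic function
\[
G(\epsilon,t,q)=\int e^{-\omega\Psi(\epsilon,t,q;u)}\,d\mu_T(u).
\]
Fix $j\ge0$, choose $J>j$, and take $\epsilon>0$ small. By Lemma \ref{lem:poles}, $w\mapsto F(\alpha,w-R)$ extends holomorphically to $\Omega$ with the disjoint closed boxes $Q_{-J},\dots,Q_{J-1}$ removed. This domain is connected and contains the interval $(-L,L)$, so the extension is identically zero.

Multiply it by $e^{-\omega w}$ and integrate over a contour that surrounds only $Q_j$. The terms with $k<T$ contribute nothing. By Fubini's theorem and the residue theorem, $\int\epsilon\,\partial_t\Psi\,e^{-\omega\Psi}\,d\mu_T=0$ at $(\epsilon,t_j,q(\epsilon))$. In other words,
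\[
\partial_tG\big(\epsilon,(2j+1)\pi\ii\epsilon,q(\epsilon)\big)=0 .
\]
Since $q(\epsilon)$ is exponentially small, $\partial_tG(\epsilon,(2j+1)\pi\ii\epsilon,0)$ tends to zero faster than every power of $\epsilon$ as $\epsilon\downarrow0$. It is holomorphic at $\epsilon=0$, so it vanishes identically.

Thus $\partial_tG(\epsilon,t,0)$ vanishes on infinitely many complex lines through the origin of $\mathbb C^2$. So does each homogeneous part of its Taylor series, and all of these parts are therefore zero. Hence $G(\epsilon,t,0)$ does not depend on $t$.

Now fix a small $\epsilon>0$, the same for all $\omega$. For small real $t$, substitute $\Lambda_k=d_k+\chi_k-\log\epsilon$, $k\le T-1$, into Eq.~\eqref{eq:system} at $q=0$. This gives $\Psi(\epsilon,t,0;u)=\Phi(u+\theta)$, where
\[
\theta_1=d_1-\log\epsilon,\qquad \theta_k=d_k-\log\epsilon-\frac1\epsilon\quad(1<k<T),\qquad \theta_T=d_T-\frac{\rho+t}{\epsilon}.
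\]
So the integral in Eq.~\eqref{eq:tower} is constant as $\theta_T$ ranges over an interval. By analyticity it is constant for all $\theta_T\in\R$, and letting $\theta_T\to-\infty$ shows that the constant is zero.
\end{proof}

\begin{lemma}[Uniqueness for the tower of exponentials]
\label{lem:tower}
If a measure $\mu_T$ satisfies Eq.~\eqref{eq:tower} for every $\theta$ on a line parallel to the last coordinate axis, then $\mu_T=0$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the set of all $\theta$ for which Eq.~\eqref{eq:tower} holds. We first show that $\Theta=\R^T$. By Eq.~\eqref{eq:Phi}, $\Theta$ is invariant under translation along $\ell$, so it suffices to show that it contains the hypersurface $\Gamma=\{\Lambda_T=0\}$. The numbers $\delta_k=e^{-\Lambda_k(\theta)}$, $k\le T-1$, give an analytic parametrization $\theta(\delta)$ of $\Gamma$ by $\delta\in(0,\infty)^{T-1}$. Fix $\omega>0$ and let
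\[
\Xi(\delta)=\int e^{-\omega\Phi(u+\theta(\delta))}\,d\mu_T(u).
\]

Put $\Delta_k=\Lambda_k(u+\theta(\delta)+w\ell)-\Lambda_k(\theta(\delta))$, so that $w=\Delta_1-u_1$. The condition $w=\Phi(u+\theta(\delta))$ is equivalent to the real system
\[
e^{\Delta_k}=1+\delta_k\big(\Delta_{k+1}-u_{k+1}-\gamma(\Delta_1-u_1)\big),\quad 1\le k\le T-1,\qquad \Delta_T=0.
\]
At $\delta=0$ this system has the solution $\Delta=0$, with identity Jacobian. The implicit function theorem gives a holomorphic solution near $\delta=0$, uniformly in $u$, which is real for real $\delta$. Hence $\Xi$ agrees for small positive $\delta$ with a function holomorphic near the origin.

Let $\theta^0_1,\dots,\theta^0_{T-1}$ be the fixed coordinates of the given line. Its translate by $\beta\ell$ lies in $\Theta$ and meets $\Gamma$ at the point with
\[
\delta_1=e^{-\theta_1^0-\beta},\qquad \delta_{k+1}=\exp\big(-\theta^0_{k+1}-\gamma\beta-1/\delta_k\big).
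\]
So $\Xi$ vanishes at these points. As $\beta\to\infty$, we have $\delta_1\to0$ and eventually $\delta_{k+1}\le e^{-1/\delta_k}$. By Lemma \ref{lem:scales} in the appendix, $\Xi$ vanishes near the origin. By analyticity it vanishes on all of $(0,\infty)^{T-1}$. Thus $\Theta=\R^T$.

For each $\theta$, the image of $\mu_T$ under $u\mapsto\Phi(u+\theta)$ has compact support and vanishing Laplace transform, so it is zero. By Eq.~\eqref{eq:Phi},
\[
\mu_T\{u:\Lambda_T(u+\theta)\le0\}=0\qquad\text{for all }\theta\in\R^T.
\]
Varying $\theta_T$ shows that the image of $\mu_T$ under $u\mapsto\Lambda_T(u+\theta)$ is zero as well. This proves the case $k=T$ of the statement that
\begin{equation}
\label{eq:peel}
\int\exp\Big(m_k\Lambda_k(u+\theta)+\sum_{l>k}m_lu_l\Big)\,d\mu_T(u)=0
\end{equation}
for all $\theta$ and all positive integers $m_k,\dots,m_T$.

Assume the statement for some $k\ge2$. Adding $\log r$ to $\theta_{k-1}$ and removing a constant factor gives
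\[
\int\exp\Big(m_kr\,e^{\Lambda_{k-1}(u+\theta)}+\sum_{l\ge k}m_lu_l\Big)\,d\mu_T(u)=0\qquad\text{for all }r>0.
\]
The left side is entire in $r$, and its coefficient of $r^{m_{k-1}}$ gives the statement for $k-1$. At $k=1$, we conclude that $e^{u_1+\dots+u_T}\mu_T$ annihilates every polynomial in $e^{u_1},\dots,e^{u_T}$. The Stone--Weierstrass theorem gives $\mu_T=0$.
\end{proof}

\subsection{Proving the Universality of a Feedback Sweep}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Suppose that measures $\mu_1,\dots,\mu_N$, not all zero, satisfy Eq.~\eqref{eq:annihilate}. Let $T$ be the largest index with $\mu_T\ne0$. By Lemma \ref{lem:two}, $F=0$ on $\R^2$. If $T\ge2$, Lemmas \ref{lem:residue} and \ref{lem:tower} give $\mu_T=0$, a contradiction.

If $T=1$, then $\int\sigma((c+Mp_0)_1+u_1+\tau)\,d\mu_1=0$ for all $\tau$. For $z<0$ we have $\sigma(z)=\sum_{m\ge1}(-1)^{m-1}e^{mz}$. Comparing powers of $e^\tau$ gives $\int e^{mu_1}d\mu_1=0$ for all $m\ge1$. So $\mu_1=0$ by the Stone--Weierstrass theorem, again a contradiction.

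For the last assertion, take $\mathcal V$ inside the interval $|v|<(a-\|A\|)/\|B\|$.
\end{proof}

\subsection{Universality on the Whole Time Axis}

A time-invariant filter $y_k=H(u_k,u_{k-1},\dots)$ on $U^{\mathbb Z}$ has fading memory exactly when $H$ is continuous in the product topology \cite{GO18}. Such a filter can be followed indefinitely if the runs are restarted, a device already used in quantum reservoir computing \cite{Mujal23}. Here a restart returns the state to $x_0$ just after it has been read.

\begin{corollary}[Uniform approximation of fading memory filters]
Under the hypotheses of Theorem \ref{thm:main}, let $H$ have fading memory and let $\eta>0$. There are an integer $K$ and a sweep with gains in $\mathcal V$ with the following property. Run two copies of the sweep, restarting one at the times $0$ modulo $2K$ and the other at the times $K$ modulo $2K$. Then the sum of their outputs is within $\eta$ of $y_k$ for all $k\in\mathbb Z$ and all $u\in U^{\mathbb Z}$.
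\end{corollary}

\begin{proof}
By uniform continuity, $H$ is within $\eta/3$ of a continuous function $\tilde H$ of the last $K$ inputs, for some $K$. Apply Theorem \ref{thm:main} with $N=2K$ and accuracy $\eta/3$. Take the target to be $0$ for $k\le K$ and $\tilde H(u_k,\dots,u_{k-K+1})$ for $K<k\le2K$. At any time, exactly one copy has made more than $K$ steps since its last restart. Its output is within $2\eta/3$ of $y_k$, and the output of the other copy is within $\eta/3$ of zero.
\end{proof}

\section{Optimization of the Readout of a Feedback Sweep}
\label{sec:train}

Optimizing the gain of a single run is a nonconvex problem \cite{ENS}. A sweep needs only linear regression, because its gains can be chosen without looking at the task.

Let $(u,y)$ be random, with $u\in U^N$ and $\mathbb E\|y\|^2<\infty$. This includes the empirical distribution of a training set. Define the cost
\[
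S=\frac1{2N}\sum_{k=1}^N\mathbb E\big[(y_k-\hat y_k)^2\big].
\]
Let $S_m$ be its minimum over $W$ for given gains $v_1,\dots,v_m$. Let $S_*$ be its minimum over all measurable causal predictors, which is attained by $\hat y_k=\mathbb E[y_k\mid u_1,\dots,u_k]$.

\begin{corollary}[Additional runs remove all avoidable error]
Assume $B_1x_{0,1}\neq0$. For every distribution of $(u,y)$ as above:
\begin{enumerate}
\item[(i)] $S_m\to S_*$ along every bounded sequence of distinct gains.
\item[(ii)] If $S_m>S_*$, then $S_{m+1}<S_m$ for all but finitely many choices of $v_{m+1}$ in any bounded interval.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mathcal H$ be the Hilbert space of square-integrable causal predictors, with inner product $\frac1{2N}\sum_k\mathbb E[\hat y_k\hat y_k']$. Then $S-S_*$ is the squared distance from the optimal predictor. Continuous predictors are dense in $\mathcal H$, so Theorem \ref{thm:main} gives (i).

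For (ii), let $r\ne0$ be the difference between the optimal predictor and its projection onto the first $m$ runs. The inner product of $r$ with the run $\{x_{k,1}(v;u)\}$ is real analytic in $v$. By density it is not identically zero, so it has finitely many zeros in any bounded interval. Every other gain lowers the cost.
\end{proof}

This answers the question of the introduction. If any part of a target can be predicted from the input, then the ESN is correlated with that part at all gains outside a discrete set.

\section{Examples Showing the Role of the Hypotheses}
\label{sec:limits}

Throughout this section, $U=[-1,1]$.

\subsection{Dependence on the Swept Parameter}

Other external parameters cannot replace the feedback gain in Theorem \ref{thm:main}. If $A=0$, then any sweep of the input scaling and the biases produces only functions of the latest input.

\subsection{Dependence on the Nonlinearity}

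It is not enough for $g$ to be bounded, analytic and nonpolynomial. For $g=\sin$, every run is annihilated by $\partial_{u_k}^2+B_1^2$ at time $k$. Uniform limits satisfy the same equation in the sense of distributions, so the span is not dense.

The nonlinearity must also lie inside the loop. A linear neuron $x_k=vx_{k-1}+u_k$ followed by an arbitrary continuous function gives, at time $3$, a function of $u_3+vu_2+v^2u_1$. All such functions are annihilated by $\partial_{u_1}\partial_{u_3}-\partial_{u_2}^2$. This is the classical obstruction for ridge functions \cite{LP93}.

\subsection{Dependence on the Time Horizon}

Theorem \ref{thm:main} fails for $N=\infty$ without restarts, even for a memoryless target. For $\tanh$, the sequence $-x_k(v;-u)$ is the response to $u$ from the initial state $-x_0$. If the runs are convergent, it follows that $\hat y_k(u)+\hat y_k(-u)\to0$. So the target $y_k=u_k^2$ cannot be followed for all time.

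Long memory also requires large weights, as it does for any contracting reservoir. Suppose that every run contracts by a factor $\lambda<1$. Changing $u_{k-K}$ from $-1$ to $1$ changes each $x_{k,1}$ by at most $2\|B\|\lambda^K$. Recalling $u_{k-K}$ to within $1/2$ therefore requires $\sum_j|W_j|\ge\lambda^{-K}/(2\|B\|)$.

\section{Discussion and Conclusion}
\label{sec:end}

We have shown that the closed loops of one sigmoid or $\tanh$ ESN span all continuous causal maps on any finite horizon, up to arbitrary accuracy. One measured node and one scalar gain suffice. The gain may be confined to an arbitrarily short interval, and there is no condition on the size, connectivity or genericity of the reservoir. The feedback scheme of \cite{ENS}, combined with repeated runs, thus removes every qualitative restriction on what a given ESN can represent over a finite horizon.

The result concerns exact arithmetic. Its proof gives no upper bound on the number of runs or on the readout weights, and such bounds would be needed to assess a noisy device. We also do not know whether a sweep of a sigmoid ESN approximates every fading memory filter without restarts. The symmetry that excludes this for $\tanh$ is absent there, while our proof relies on a regime that amplifies the transient from $x_0$.

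\appendix

\section{Holomorphic Functions Along Separated Scales}

The following is a standard comparison of orders of growth, in the spirit of \cite{Hardy10}.

\begin{lemma}[Independence of exponentially separated scales]
\label{lem:scales}
Let $\Xi$ be a nonzero germ of a holomorphic function at $0\in\mathbb C^r$. There is an integer $m$ such that $|\Xi(\delta)|\ge\delta_r^m$ whenever $\delta_1>0$ is sufficiently small and $0<\delta_{k+1}\le e^{-1/\delta_k}$ for $1\le k<r$.
\end{lemma}

\begin{proof}
Write $\Xi=\delta_r^j\,\Xi_1$, where $\Xi_1$ does not vanish identically on $\{\delta_r=0\}$. If $r=1$, then $\Xi_1(0)\ne0$ and $m=j+1$ works. If $r>1$, induction gives $|\Xi_1(\delta_1,\dots,\delta_{r-1},0)|\ge\delta_{r-1}^{m'}$ for some $m'$. Since $\delta_r\le e^{-1/\delta_{r-1}}$, we obtain $|\Xi_1(\delta)|\ge\delta_{r-1}^{m'}-O(\delta_r)\ge\delta_r$ for small $\delta_1$. Again $m=j+1$ works.
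\end{proof}

\end{document}
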